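# Low-Rank Gaussian Covariances for Convex Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for large sparse linear models depends on low-rank approximations to a Gaussian covariance matrix. Seeger (2010) proved that the double loop algorithm stays convergent with exact principal components, although its criterion may cease to be convex. We construct an approximation of rank $L$, plus a multiple of the identity, which preserves convexity for all log-concave super-Gaussian potentials. The algorithm converges linearly to a unique solution, even with one conjugate gradient step per column and outer iteration. In the *exact* variational criterion, this solution is within $O(n\log(\kappa L)/L)$ of optimal, where $n$ is the dimension and $\kappa$ a condition number. Up to the logarithm, no approximation of rank $L$ plus a diagonal does better in the worst case.

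## 1. Introduction

For sparse linear models (SLMs) with Laplace potentials, both maximum a posteriori (MAP) estimation and variational inference can be posed as convex problems (Nickisch & Seeger, 2009; Seeger & Nickisch, 2011). For inference, this guarantee presumes exact marginal variances of a high-dimensional Gaussian. At the size of an image these have to be approximated, and the problem actually solved is no longer the one that was analyzed.

Seeger (2010, Theorem 1) studied the replacement of the covariance matrix by its $L$ principal components ($L$-PCA). Assuming separated eigenvalues, he proved that the double loop algorithm of Seeger et al. (2009) remains convergent. Three difficulties remain. The modified criterion can be non-convex. The proof needs converged eigenvectors, and the concavity property that would extend it to a fixed number of Lanczos steps was left open. Finally, the theorem does not relate the limit to the exact variational solution.

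In this paper we resolve all three. After fixing the setting in Section 2, we introduce in Section 3 a family of low-rank approximations which contains $L$-PCA and a new member, *shifted probes*. In Section 4.1 we show that PCA itself cannot be made convex or accurate, and we answer the Lanczos question negatively. Our main results follow. Theorem 1 extends the convergence statement for PCA to repeated eigenvalues and truncated, warm-started eigensolvers. For shifted probes, it adds convexity, uniqueness and a global linear rate. Theorem 2 shows that rank $O(\epsilon^{-1}\log(\kappa/\epsilon))$ solves the exact problem to accuracy $\epsilon$ per dimension. Theorem 3 shows that rank $\Omega(1/\epsilon)$ is necessary. In Section 5 we compute $\kappa$ from the data and find that, for image reconstruction, the required rank does not grow with resolution.

## 2. Variational Inference and the Double Loop Algorithm

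We observe $y=Xu+\varepsilon$, where $u\in\mathbb R^n$ and $X\in\mathbb R^{m\times n}$. After rescaling $u$ and $y$, we have $\varepsilon\sim N(0,I)$. Let $s=Bu$, where $B\in\mathbb R^{q\times n}$ has nonzero rows $b_j^T$.

Each $s_j$ carries a *super-Gaussian* potential $\exp(\beta_js_j-\psi_j(s_j^2)/2)$. Here $\psi_j$ is continuous and concave on $[0,\infty)$, and is $C^2$ with $\psi_j'>0$ on $(0,\infty)$. Laplace potentials have $\beta_j=0$ and $\psi_j(x)=2\tau_j\sqrt x$. Put $\ell(u)=\|y-Xu\|^2-2\beta^TBu$. We assume that $X^TX+B^TB\succ0$ and that the MAP criterion $\ell(u)+\sum_j\psi_j(s_j^2)$ is coercive. For Laplace potentials, the second assumption follows from the first.

Define $h_j(\gamma_j)=\sup_{x\ge0}\{\psi_j(x)-x/\gamma_j\}\in(-\infty,\infty]$ for $\gamma_j>0$. Then

$$\psi_j(x)\le x/\gamma_j+h_j(\gamma_j),\tag{1}$$

and for $x>0$ equality holds if and only if $1/\gamma_j=\psi_j'(x)$. For Laplace potentials, $h_j(\gamma_j)=\tau_j^2\gamma_j$. With $\Gamma=\operatorname{diag}\gamma$, the posterior is approximated by a Gaussian of precision $A=A(\gamma)=X^TX+B^T\Gamma^{-1}B$. The variational problem is to minimize, over $\gamma\succ0$,

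$$\phi(\gamma)=\log|A|+r(\gamma),\qquad r(\gamma)=\sum_jh_j(\gamma_j)+\min_u\{\ell(u)+s^T\Gamma^{-1}s\}.\tag{2}$$

A potential is *log-concave* if $s\mapsto\psi_j(s^2)$ is convex, which implies $\psi_j'(x)+2x\psi_j''(x)\ge0$. In this case $\psi_j(s^2)=\sup_a\{2as-c(a)\}$ for some function $c$, so $h_j(\gamma_j)=\sup_a\{a^2\gamma_j-c(a)\}$ is convex. Since $s_j^2/\gamma_j$ is jointly convex, $r$ is convex when all potentials are log-concave.

The double loop algorithm alternates two steps. The *outer loop update* sets $z_j$ to the variance $\rho_j=b_j^TA^{-1}b_j$. The *inner loop* minimizes $\ell(u)+\sum_j\psi_j(s_j^2+z_j)$ over $u$ and sets $1/\gamma_j=\psi_j'(s_j^2+z_j)$. At large scale one uses $z_j=b_j^T\Sigma b_j$, where $\Sigma$ is a tractable substitute for $A^{-1}$.

## 3. Low-Rank Approximation of Gaussian Variances

PCA and the Lanczos method (Schneider & Willsky, 2001) both use $\Sigma=Q(Q^TAQ)^{-1}Q^T$, where $Q$ has orthonormal columns. For $L$-PCA, these are eigenvectors for the $L$ smallest eigenvalues of $A$. For $K$-Lanczos, they span a $K$-dimensional Krylov space, and $T_K=Q^TAQ$ is tridiagonal.

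Randomization is the main alternative. Papandreou & Yuille (2011) run the double loop algorithm with sample variances, and Lin et al. (2022) use random probes in sparse Bayesian learning. Their error bounds concern the variance estimates rather than the optimizer's output. Stochastic trace estimation (Hutchinson, 1990) has been applied to log determinants through shifted linear systems (Aune et al., 2014) and Lanczos quadrature (Ubaru et al., 2017).

Keeping the probes fixed during optimization is also an established idea (Anitescu et al., 2012; Chung et al., 2024). Stein et al. (2013) bound the resulting loss of efficiency in Gaussian process score equations. Buser et al. (2026) prove that a Monte Carlo majorize-minimize method approaches a stationary point, given enough samples. We borrow shifts and fixed probes from this literature. To our knowledge, the preservation of convexity and the dimension-free guarantee for the optimizer are new.

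### 3.1. Penalized Covariance Factors

Let $\Sigma=VV^T+\nu I$, with $V=[v_1,\dots,v_L]\in\mathbb R^{n\times L}$ and a constant $\nu\ge0$. For a penalty $\Omega$, define

$$E_A(V)=\operatorname{tr}(A\Sigma)+\Omega(V),\qquad\hat\phi(\gamma)=\min_VE_{A(\gamma)}(V)+r(\gamma).$$

We consider two choices.

**PCA.** Take $L\le n$, $\nu=0$ and $\Omega(V)=-\log|V^TV|-L$, which is infinite if $V$ is rank deficient. Among factors with the same column space as $Q$, the minimum of $E_A$ is $\log|Q^TAQ|$, attained at $VV^T=Q(Q^TAQ)^{-1}Q^T$. By eigenvalue interlacing, $\min_VE_A$ is the sum of the logarithms of the $L$ smallest eigenvalues. So $\hat\phi$ is the criterion of Seeger (2010).

**Shifted probes.** Fix $\nu>0$, shifts $0<t_1\le\dots\le t_L$ and vectors $w_l\in\mathbb R^n$, for any $L\ge1$. Take $\Omega(V)=\sum_l(t_l\|v_l\|^2-2w_l^Tv_l)$. The minimizer of $E_A$ has columns $v_l(\gamma)=(A+t_lI)^{-1}w_l$, and

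$$\hat\phi(\gamma)=\nu\operatorname{tr}A-\sum_lw_l^T(A+t_lI)^{-1}w_l+r(\gamma).\tag{3}$$

The motivation is the identity $A^{-1}=\int_0^\infty(A+tI)^{-2}dt$. For suitable random $w_l$, the mean of $VV^T$ is a quadrature rule for this integral, and $\nu I$ accounts for its tail.

### 3.2. The Algorithm with Truncated Solvers

Put $x_j=s_j^2+b_j^T\Sigma b_j$ and

$$\begin{aligned}\Phi(u,V,\gamma)&=\ell(u)+\operatorname{tr}(X\Sigma X^T)+\Omega(V)+\sum_j\big(x_j/\gamma_j+h_j(\gamma_j)\big),\\J(u,V)&=\ell(u)+\operatorname{tr}(X\Sigma X^T)+\Omega(V)+\sum_j\psi_j(x_j).\end{aligned}$$

The function $\Phi$ depends on $V$ only through the additive term $E_{A(\gamma)}(V)$, and $\hat\phi=\min_{u,V}\Phi$. By (1), $J\le\Phi$.

Let $\mathcal D$ be the open set where $\Omega(V)<\infty$ and all $x_j>0$. On $\mathcal D$, the equality $J=\Phi$ holds exactly at $\gamma=\gamma(u,V):=(1/\psi_j'(x_j))_j$. Moreover $\nabla_VJ=\nabla E_A(V)$ for $A=A(\gamma(u,V))$.

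Given $(u^k,V^k)\in\mathcal D$, write $\gamma^k=\gamma(u^k,V^k)$, $A_k=A(\gamma^k)$ and $J_k=J(u^k,V^k)$. One iteration is as follows.

1. *Outer loop update.* Choose $V^{k+1}$ such that
$$E_{A_k}(V^{k+1})\le\inf_{\alpha\in\mathbb R^L}E_{A_k}\big(V^k-\nabla E_{A_k}(V^k)\operatorname{diag}\alpha\big).\tag{4}$$
2. *Inner loop.* Find a stationary point $u^{k+1}$ of $J(\cdot,V^{k+1})$ with $J_{k+1}\le J(u^k,V^{k+1})$.

We start with an inner loop, so that $\nabla_uJ(u^0,V^0)=0$. The inner problem is the one from Section 2.

Exact minimization satisfies (4), but much less is needed. For probes, it suffices to run $K\ge1$ conjugate gradient steps on $(A_k+t_lI)v=w_l$, starting from $v_l^k$. This costs $O(KL)$ multiplications with $A_k$ and requires no reorthogonalization. For PCA, it suffices to use the $L$ lowest Ritz pairs of the block Krylov space spanned by $V^k,A_kV^k,\dots,A_k^KV^k$, for any $K\ge1$. They minimize $E_{A_k}$ among factors with columns in this space, and these include all candidates in (4).

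## 4. Consequences of Low-Rank Approximations

We first explain why PCA and Lanczos are not enough. We then establish convergence, convexity and accuracy for shifted probes, and close with a lower bound on the rank.

### 4.1. Limits of PCA and Lanczos

**Proposition 1.**

*(a) Let $2\le K<n$, $X=0$, $B=I$, and fix a Lanczos starting vector without zero entries. Then $\log|T_K|$ is neither concave in $\gamma^{-1}$ nor convex in $\gamma$.*

*(b) Let $F$ be a real function on positive definite matrices, invariant under orthogonal conjugation. Suppose that $F(A)\le F(I)+\operatorname{tr}\Sigma(A-I)$ for all $A$, with $\Sigma$ symmetric. If $\gamma\mapsto F(\Gamma^{-1})$ is convex, then $\Sigma$ is a multiple of $I$.*

*(c) Take Laplace potentials, $y=0$ and $d=n-m>L$. Every fixed point $\gamma\succ0$ of the double loop algorithm with $L$-PCA or $L$-Lanczos variances satisfies $\phi(\gamma)-\inf\phi\ge d\log(d/L)-d+L$.*

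*Proof.* (a) If the diagonal matrix $A$ has exactly $K$ distinct entries, the Krylov space is invariant and $|T_K|$ is their product. Consider vectors whose last $K-2$ entries are fixed, distinct and larger than 3. Let the first $n-K+2\ge3$ entries be $(3,1,1,\dots,1)$, or $(1,3,1,\dots,1)$, or their midpoint $(2,2,1,\dots,1)$. Used as $\gamma^{-1}$, these give $\log|T_K|=\log3,\log3,\log2$ up to a common constant, which violates concavity. Used as $\gamma$, they give the negatives of these values, which violates convexity.

(b) Let $\sigma$ list the eigenvalues of $\Sigma$ in any order, and let $a$ be a subgradient of $F(\Gamma^{-1})$ at $\gamma=\mathbf 1$. By invariance,
$$a^T(\gamma-\mathbf 1)\le F(\Gamma^{-1})-F(I)\le\sum_i\sigma_i(1/\gamma_i-1).$$
The outer expressions are smooth and agree at $\mathbf 1$, so $a=-\sigma$. As the order was arbitrary, all $\sigma_i$ are equal.

(c) The inner loop returns $u=0$, so $\sum_j\tau_j^2\gamma_j=\sum_jz_j/\gamma_j\le\operatorname{tr}(A\Sigma)=L$. For $c\ge1$, the eigenvalues of $A(\gamma)^{-1}A(c\gamma)$ lie in $(0,1]$, and this matrix acts as $1/c$ on $\ker X$. Hence $\phi(c\gamma)\le\phi(\gamma)-d\log c+(c-1)L$. Take $c=d/L$. ∎

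Part (a) settles the question raised in Seeger (2010, Section 4.2). By (b), a criterion that depends only on the spectrum cannot stay convex if it has a nontrivial low-rank tangent at $I$. By (c), the error of PCA and Lanczos per dimension can be unbounded at fixed rank.

### 4.2. Convergence and Convexity

**Theorem 1.** *Run the algorithm of Section 3.2.*

*(a) For PCA or shifted probes, suppose the iterates lie in $\mathcal D$. Then $J_k$ is nonincreasing, and every accumulation point $(u,V)\in\mathcal D$ is stationary for $J$. If probes are used, or if the outer updates are exact, $V$ minimizes $E_{A(\gamma(u,V))}$.*

*(b) For shifted probes, $\mathcal D$ is the whole space and the iterates are bounded.*

*(c) For shifted probes and log-concave potentials, $\hat\phi$ is convex and has a unique minimizer $\hat\gamma$. From every starting point, $\gamma^k\to\hat\gamma$ and*

$$\hat\phi(\gamma^k)-\hat\phi(\hat\gamma)\le\Big(\frac M{M+t_1}\Big)^k\big(J_0-\hat\phi(\hat\gamma)\big),\qquad M=\Big\|X^TX+\sum_j\psi_j'(\nu\|b_j\|^2)\,b_jb_j^T\Big\|.$$

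*Moreover, for all $\gamma\succ0$,*

$$\hat\phi(\gamma)-\hat\phi(\hat\gamma)\ge\sum_lt_l\|v_l(\gamma)-v_l(\hat\gamma)\|^2.\tag{5}$$

For PCA, a restriction to $\mathcal D$ is unavoidable: with Laplace potentials, $x_j=0$ gives $\gamma_j=0$, and $A$ is undefined.

*Proof.* (a) Let $d_k=E_{A_k}(V^k)-E_{A_k}(V^{k+1})\ge0$. Then

$$J_{k+1}\le J(u^k,V^{k+1})\le\Phi(u^k,V^{k+1},\gamma^k)=J_k-d_k.\tag{6}$$

If a subsequence converges to $(u,V)\in\mathcal D$, then $J_k$ converges and $d_k\to0$. Along the subsequence, $A_k\to A=A(\gamma(u,V))$. Passing to the limit in (4) gives $E_A(V)\le E_A(V-\alpha\nabla E_A(V))$ for all small scalars $\alpha$. Hence $\nabla_VJ=\nabla E_A(V)=0$. Also $\nabla_uJ=0$, by continuity. For probes, $E_A$ is convex, so $V$ minimizes it. For exact updates, pass to the limit in $d_k\ge E_{A_k}(V^k)-E_{A_k}(V')$, with $V'$ arbitrary.

(b) We have $x_j\ge\nu\|b_j\|^2>0$. As the $\psi_j$ are increasing, $J$ is at least the MAP criterion plus $\Omega(V)$. It is therefore coercive, and (6) bounds the iterates.

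(c) Each $x_j/\gamma_j$ is a sum of terms of the form (affine function)$^2/\gamma_j$. Since $\ell$, $\Omega$ and the $h_j$ are convex, $\Phi$ is jointly convex in $(u,V,\gamma)$. Its partial minimum $\hat\phi$ is then convex.

Next, we compute the Hessian of $J$ in the stacked variable $\xi=(u,v_1,\dots,v_L)$. At $\gamma=\gamma(u,V)$, set

$$\mathcal A=I_{L+1}\otimes A,\qquad\mathcal T=\operatorname{diag}(0,t_1,\dots,t_L)\otimes I_n,$$
$$\zeta_j=x_j^{-1/2}(b_j^Tu,b_j^Tv_1,\dots,b_j^Tv_L)^T,\qquad\chi_j=-2x_j\psi_j''(x_j)/\psi_j'(x_j).$$

Here $\|\zeta_j\|<1$ because $\nu>0$, and $\chi_j\in[0,1]$ by concavity of $\psi_j$ and log-concavity. Let $C$ have columns $c_j=(\chi_j/\gamma_j)^{1/2}\zeta_j\otimes b_j$. Since $\nabla x_j=2\sqrt{x_j}\,\zeta_j\otimes b_j$,

$$\mathcal H:=\tfrac12\nabla^2J=\mathcal A+\mathcal T-CC^T.$$

We have $c_jc_j^T\preceq\|\zeta_j\|^2I_{L+1}\otimes b_jb_j^T/\gamma_j$ and $\sum_jb_jb_j^T/\gamma_j\preceq A$. It follows that

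$$CC^T\prec\mathcal A,\qquad\operatorname{tr}(C^T\mathcal A^{-1}C)\le\sum_jb_j^TA^{-1}b_j/\gamma_j\le n.\tag{7}$$

Thus $\mathcal H\succ\mathcal T\succeq0$ everywhere. So $J$ is strictly convex, and

$$J(\xi')\ge J(\xi)+\nabla J(\xi)^T(\xi'-\xi)+\sum_lt_l\|v_l'-v_l\|^2.\tag{8}$$

Let $(\hat u,\hat V)$ be the unique minimizer of $J$, with value $\hat J$, and let $\hat\gamma=\gamma(\hat u,\hat V)$. Stationarity gives $\hat v_l=v_l(\hat\gamma)$. Also $\hat\phi(\hat\gamma)\le\Phi(\hat u,\hat V,\hat\gamma)=\hat J$. If $\hat\phi(\gamma)<\infty$ and $(u(\gamma),V(\gamma))$ minimizes $\Phi(\cdot,\cdot,\gamma)$, then

$$\hat\phi(\gamma)\ge J(u(\gamma),V(\gamma))\ge\hat J+\sum_lt_l\|v_l(\gamma)-\hat v_l\|^2.$$

This proves $\hat\phi(\hat\gamma)=\hat J$ and (5). If $\hat\phi(\gamma)=\hat J$, then $(u(\gamma),V(\gamma))=(\hat u,\hat V)$ and $\Phi=J$ there, which forces $\gamma=\hat\gamma$. By (a) and (b), the iterates converge to $(\hat u,\hat V)$, so $\gamma^k\to\hat\gamma$.

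For the rate, note that $A_k\preceq MI$, since the $\psi_j'$ are nonincreasing. Let $p_l=(A_k+t_lI)v_l^k-w_l=\frac12\nabla_{v_l}J(u^k,V^k)$. The candidate with columns $v_l^k-p_l/(M+t_l)$ in (4) gives

$$d_k\ge\sum_l\|p_l\|^2/(M+t_l).$$

Minimizing both sides of (8) over $\xi'$, with $\nabla_uJ(u^k,V^k)=0$, gives $J_k-\hat J\le\sum_l\|p_l\|^2/t_l$. Therefore $d_k\ge\frac{t_1}{M+t_1}(J_k-\hat J)$. The rate follows from (6) and $\hat\phi(\gamma^k)\le J_k$. ∎

For Laplace potentials, $J$ is a smoothed group lasso criterion (Yuan & Lin, 2006) in the $L+1$ images $u,v_1,\dots,v_L$. The approximate inference problem is thus a single convex MAP problem.

### 4.3. Accuracy in the Exact Criterion

Theorem 1 holds for arbitrary probes. We now draw them at random, once, before the algorithm starts. Given $0<\lambda_-\le\lambda_+$ and $L\ge2$, put $\kappa=\lambda_+/\lambda_-$ and

$$\eta=\frac{\log(\kappa L^2)}L,\qquad t_l=\frac{\lambda_-}Le^{l\eta},\qquad\nu=\frac1{t_L}=\frac1{\lambda_+L},\qquad w_l\sim N(0,\eta t_lI)\ \text{independently}.\tag{9}$$

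**Theorem 2.** *Let the potentials be log-concave, and use the probes (9). Let $\gamma^\circ\succ0$ be any deterministic vector with $\phi(\gamma^\circ)<\infty$ and*

$$\operatorname{tr}A(\gamma^\circ)^{-1}\le n/\lambda_-,\qquad\operatorname{tr}A(\gamma^\circ)^2\le n\lambda_+^2.\tag{10}$$

*Then the limit $\hat\gamma$ of the algorithm satisfies*

$$\mathbb E\,\phi(\hat\gamma)\le\phi(\gamma^\circ)+\frac{3n\log(\kappa L^2)}L.$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\phi(\hat\gamma)\le\phi(\gamma^\circ)+\frac{(5n+8\log(1/\delta))\log(\kappa L^2)}L.$$

The case of interest is that $\gamma^\circ$ minimizes $\phi$. Condition (10) holds if the spectrum of $A(\gamma^\circ)$ lies in $[\lambda_-,\lambda_+]$. Nothing is assumed about $A(\hat\gamma)$ or the number of potentials.

The difficulty is that the $q$ parameters $\hat\gamma$ are fitted to the probes, so error bounds at a fixed $\gamma$ do not apply. We measure this overfitting by the trace of a Jacobian, as in the theory of degrees of freedom (Stein, 1981; Tibshirani & Rosset, 2019), and show that it is at most $n$. A finite-dimensional instance of the Gaussian change of variables of Ramer (1974) then gives the tail bound.

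*Proof.* **The mean criterion.** For fixed $\gamma$, the expectation of (3) is

$$\bar\phi(\gamma)=\nu\operatorname{tr}A-\eta\sum_lt_l\operatorname{tr}(A+t_lI)^{-1}+r(\gamma).$$

Let $t_0=\lambda_-/L$. For $\lambda>0$, the function $a\mapsto t_0e^a/(\lambda+t_0e^a)$ is increasing with values in $(0,1)$. Comparing its integral over $[0,L\eta]$ with the right Riemann sum gives

$$0\le\eta\sum_{l=1}^L\frac{t_l}{\lambda+t_l}-\log\frac{\lambda+t_L}{\lambda+t_0}\le\eta.$$

With $c=\log t_L+\eta$, this rearranges to

$$e(\lambda)\le\nu\lambda-\eta\sum_l\frac{t_l}{\lambda+t_l}+c-\log\lambda\le e(\lambda)+\eta,$$

where $e(\lambda)=\log(1+t_0/\lambda)+\lambda/t_L-\log(1+\lambda/t_L)$. We have $0\le e(\lambda)\le t_0/\lambda+\lambda^2/(2t_L^2)$. By (10), the sum of $e$ over the eigenvalues of $A(\gamma^\circ)$ is at most $n/L+n/(2L^2)\le\eta n$. Hence

$$\phi\le\bar\phi+nc\ \text{ everywhere},\qquad\bar\phi(\gamma^\circ)+nc\le\phi(\gamma^\circ)+2\eta n.\tag{11}$$

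**Two growth inequalities.** Write $w_l=\sqrt{\eta t_l}\,g_l$, where $g=(g_l)\sim N(0,I_{nL})$. Let $S(\gamma)$ be block diagonal with blocks $t_l(A(\gamma)+t_lI)^{-1}$, so that $0\prec S\prec I$. Then

$$\hat\phi=\bar\phi-\eta\,(g^TSg-\operatorname{tr}S),\qquad\sqrt{t_l}\,v_l(\gamma)=\sqrt\eta\,(S(\gamma)g)_l.$$

The function $\bar\phi$ is itself of the form (3), with $nL$ deterministic probes: at shift $t_l$, take all columns of $\sqrt{\eta t_l}\,I_n$. By Theorem 1, it has a unique minimizer $\bar\gamma$, which does not depend on $g$. Put

$$\Delta=S(\hat\gamma)-S(\bar\gamma),\qquad\hat D=\frac{\hat\phi(\bar\gamma)-\hat\phi(\hat\gamma)}\eta,\qquad\bar D=\frac{\bar\phi(\hat\gamma)-\bar\phi(\bar\gamma)}\eta.$$

Applying (5) to both criteria, and adding the two definitions, we obtain

$$\hat D\ge\|\Delta g\|^2,\qquad\bar D\ge\|\Delta\|_F^2,\qquad\hat D+\bar D=g^T\Delta g-\operatorname{tr}\Delta.\tag{12}$$

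**Dependence on the probes.** The probes enter $J$ only through $-2\sum_lw_l^Tv_l$. By the implicit function theorem, its minimizer $\hat\xi$ is a $C^1$ function of $w$, with $d\hat\xi=\mathcal H^{-1}(0,dw)$. Here and below, the matrices from (7) are evaluated at $\hat\xi$.

The Jacobian of $g\mapsto S(\hat\gamma(g))g=(\sqrt{t_l/\eta}\,\hat v_l)_l$ is therefore $\mathcal T^{1/2}\mathcal H^{-1}\mathcal T^{1/2}$, with its first $n$ rows and columns deleted. These rows and columns vanish. Since $\mathcal H\succ\mathcal T$, the Jacobian lies between $0$ and $I$.

Let $\mathcal R=(\mathcal A+\mathcal T)^{-1}$, $N=C^T\mathcal RC$ and $N_0=C^T\mathcal A^{-1}C$. By (7), $0\preceq N\preceq N_0\prec I_q$. The Woodbury identity gives

$$\mathcal H^{-1}=\mathcal R+\mathcal RC(I-N)^{-1}C^T\mathcal R.$$

So the Jacobian equals $S(\hat\gamma)+Y$, with $0\preceq Y\preceq I$.

The scalar inequality $t/(\lambda+t)^2\le1/\lambda-1/(\lambda+t)$ shows that $\mathcal R\mathcal T\mathcal R\preceq\mathcal A^{-1}-\mathcal R$. Using also $(I-N)^{-1}\succeq I$ and (7),

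$$\begin{aligned}\operatorname{tr}Y&=\operatorname{tr}\big[(I-N)^{-1}C^T\mathcal R\mathcal T\mathcal RC\big]\le\operatorname{tr}\big[(I-N)^{-1}(N_0-N)\big]\\&=q-\operatorname{tr}\big[(I-N)^{-1}(I-N_0)\big]\le\operatorname{tr}N_0\le n.\end{aligned}\tag{13}$$

**Change of variables.** The map $g\mapsto\Delta(g)g$ has the symmetric Jacobian $Z=\Delta+Y$. This is a difference of two matrices between $0$ and $I$, so $\|Z\|\le1$. By (12) and (13),

$$\operatorname{tr}Z\le\operatorname{tr}\Delta+n,\qquad\|Z\|_F^2\le2\|\Delta\|_F^2+2\operatorname{tr}Y\le2\bar D+2n.$$

For $0<\theta\le1/4$, the map $g\mapsto g-\theta\Delta(g)g$ is the identity minus a $C^1$ contraction, hence a diffeomorphism of $\mathbb R^{nL}$. Substituting it into the standard Gaussian integral gives

$$1=\mathbb E\exp\Big(\theta g^T\Delta g-\tfrac12\theta^2\|\Delta g\|^2+\log|I-\theta Z|\Big).$$

Since $\log(1-a)\ge-a-a^2$ for $|a|\le1/2$, (12) shows that the exponent is at least

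$$\theta(\hat D+\bar D)-\theta n-\tfrac12\theta^2\hat D-2\theta^2(\bar D+n)\ \ge\ \theta(1-2\theta)\bar D-\theta(1+2\theta)n.$$

Thus

$$\mathbb E\,e^{\theta(1-2\theta)\bar D}\le e^{\theta(1+2\theta)n}.$$

Jensen's inequality and $\theta\to0$ give $\mathbb E\bar D\le n$. Markov's inequality at $\theta=1/4$ gives $\bar D\le3n+8\log(1/\delta)$ with probability at least $1-\delta$. Finally, by (11) and $\bar\phi(\bar\gamma)\le\bar\phi(\gamma^\circ)$,

$$\phi(\hat\gamma)\le\bar\phi(\bar\gamma)+\eta\bar D+nc\le\phi(\gamma^\circ)+2\eta n+\eta\bar D.$$

Both claims follow. ∎

The bound carries over to the covariance of the fitted Gaussian.

**Corollary 1.** *In Theorem 2, suppose that $\gamma^\circ=\gamma^*$ minimizes $\phi$, and let $A_*=A(\gamma^*)$. Then*

$$\mathbb E\,\mathrm{KL}\big(N(0,A(\hat\gamma)^{-1})\,\|\,N(0,A_*^{-1})\big)\le\frac{3n\log(\kappa L^2)}{2L}.$$

*Proof.* For each $w$, the function $-w^TA^{-1}w=\min_v\{v^TAv-2w^Tv\}$ is convex in $\gamma$, being a partial minimum of a jointly convex function. So $A^{-1}$ is matrix concave in $\gamma$. With $\hat A=A(\hat\gamma)$ and $\alpha\in[0,1]$,

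$$\phi(\gamma^*)\le\phi((1-\alpha)\gamma^*+\alpha\hat\gamma)\le-\log\big|(1-\alpha)A_*^{-1}+\alpha\hat A^{-1}\big|+(1-\alpha)r(\gamma^*)+\alpha r(\hat\gamma).$$

Equality holds at $\alpha=0$. Differentiating there gives $r(\hat\gamma)-r(\gamma^*)\ge\operatorname{tr}(A_*\hat A^{-1})-n$. Hence

$$\phi(\hat\gamma)-\phi(\gamma^*)\ge\operatorname{tr}(A_*\hat A^{-1})-n-\log|A_*\hat A^{-1}|,$$

which is twice the divergence. Apply Theorem 2. ∎

### 4.4. Optimality of the Rank

An error of order $n/L$ cannot be avoided, even if $\Sigma$ is chosen with knowledge of the solution and may include an arbitrary diagonal. For Laplace potentials we set $\phi(\gamma)=\infty$ if some $\gamma_j=0$, which is its limiting value.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. For every $L\ge1$ and even $n\ge128L$, there is an SLM with Laplace potentials whose optimal precision matrix has condition number 4, and for which the following holds. If $\Sigma\succeq0$ is the sum of a diagonal matrix and a matrix of rank at most $L$, then the inner loop with $z_j=b_j^T\Sigma b_j$ returns a $\gamma$ with*

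$$\phi(\gamma)-\min\phi\ge c\,n/L.$$

The proof uses the trace-rank argument for perturbed identity matrices (see Alon, 2009).

*Proof.* Let $d=n/2$, and denote the coordinate vectors by $e_1,\dots,e_d,f_1,\dots,f_d$. Take $X=0$ and $y=0$. Let $B$ have three types of rows:

$$\frac{e_i+f_i}{\sqrt2},\qquad\sqrt{\tfrac72}\,(e_i-f_i),\qquad\frac{e_i\pm f_k}{\sqrt{2(d-1)}}\quad(i\ne k).$$

The third type contributes $I$ to $B^TB$. So $B^TB$ has eigenvalue 2 on each $e_i+f_i$ and eigenvalue 8 on each $e_i-f_i$. Set $\tau_j^2=b_j^T(B^TB)^{-1}b_j$. For the three types, this equals $1/2$, $7/8$ and $5/(16(d-1))$.

By the Cauchy–Binet formula, $\log|A|$ is a log-sum-exp of affine functions of $\log\gamma$, hence convex in $\log\gamma$. Its gradient in these variables at $\gamma=\mathbf 1$ is $(-\tau_j^2)_j$. Therefore

$$\phi(\gamma)-\phi(\mathbf 1)\ge\sum_j\tau_j^2(\gamma_j-1-\log\gamma_j)\ge c_0\sum_j\tau_j^2\min\{(\gamma_j^2-1)^2,25\}\tag{14}$$

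for a universal $c_0>0$. Such a constant exists because the ratio of the two scalar functions is positive and continuous away from 1, tends to $1/8$ at 1, and diverges at $0$ and $\infty$. In particular, $\gamma^*=\mathbf 1$.

The inner loop returns $u=0$ and $\gamma_j^2=z_j/\tau_j^2$. Put $P_i^\pm=(e_i\pm f_i)^T\Sigma(e_i\pm f_i)$. For the three types of rows, $\gamma_j^2$ equals

$$P_i^+,\qquad4P_i^-,\qquad\tfrac85(e_i\pm f_k)^T\Sigma(e_i\pm f_k).$$

Let $G$ be the set of $i$ for which both $P_i^+$ and $4P_i^-$ lie in $[2/3,4/3]$. Every $i\notin G$ contributes at least $c_0/18$ to (14). If $|G|<d/2$, the total is at least $c_0d/36$, and we are done.

Assume then that $|G|\ge d/2\ge32L$. The matrix $W=(e_i^T\Sigma f_k)_{i,k\in G}$ contains no diagonal entry of $\Sigma$, so its rank is at most $L$. Its diagonal entries $W_{ii}=(P_i^+-P_i^-)/4$ lie in $[1/12,1/3]$. From $(\operatorname{tr}W)^2\le L\|W\|_F^2$ we obtain

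$$\sum_{i\ne k}W_{ik}^2\ge\frac{|G|^2}{144L}-\frac{|G|}9\ge\frac{|G|^2}{288L}\ge\frac{d^2}{1152L}.$$

For $i\in G$, we have $e_i^T\Sigma e_i+f_i^T\Sigma f_i=(P_i^++P_i^-)/2\le5/6$. Take $i\ne k$ in $G$, and let $\gamma_\pm$ belong to the rows $e_i\pm f_k$. Since $\Sigma\succeq0$, both $\gamma_\pm^2$ are at most $16/3$, so the truncation in (14) is inactive. Their difference is $32W_{ik}/5$, which gives

$$(\gamma_+^2-1)^2+(\gamma_-^2-1)^2\ge20W_{ik}^2.$$

Summing over pairs, (14) is at least $c_0\cdot\frac5{16d}\cdot\frac{20d^2}{1152L}\ge\frac{c_0n}{400L}$. So $c=c_0/400$ works in both cases. ∎

For this model, Theorem 2 applies with $\kappa=4$. The upper and lower bounds differ by a factor $O(\log L)$.

## 5. Laplace Potentials and Image Reconstruction

Theorem 2 requires bounds $\lambda_\pm$ at the unknown optimum. For Laplace potentials, they can be obtained from the data. Let

$$\omega=\Big\|\sum_j\frac{\tau_j}{\|b_j\|}b_jb_j^T\Big\|,\qquad\mu=\lambda_{\min}\Big(X^TX+\sum_j\tau_j^2b_jb_j^T\Big)>0.$$

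**Proposition 2.** *For Laplace potentials, $\phi$ has a minimizer, and it satisfies (10) with*

$$\lambda_+=(\|X\|+\omega)^2,\qquad\lambda_-=\frac{\mu}{1+\|y\|^2/(4n)}.$$

*With these values in (9), the contraction factor in Theorem 1(c) is at most $1-1/(1+\kappa L^{3/2})$.*

*Proof.* We have $A\succeq(X^TX+B^TB)/\max\{1,\|\gamma\|_\infty\}$ and $r\ge\sum_j\tau_j^2\gamma_j$, so the sublevel sets of $\phi$ are bounded. On bounded sets, $\lambda_{\min}(A)$ is bounded below and $\|A\|\ge\|b_j\|^2/\gamma_j$. Hence $\phi\to\infty$ as any $\gamma_j\to0$, and a minimizer exists. It satisfies $\tau_j^2\gamma_j^2=\rho_j+s_j^2$, where $u=A^{-1}X^Ty$.

Since $\rho_j\ge\|b_j\|^2/\|A\|$, we get $1/\gamma_j\le\tau_j\|A\|^{1/2}/\|b_j\|$. Thus $\|A\|\le\|X\|^2+\omega\|A\|^{1/2}$, which gives $\|A\|\le\lambda_+$.

Next, $A\succeq b_jb_j^T/\gamma_j$ implies $\rho_j\le\gamma_j$. Also $s^T\Gamma^{-1}s=y^TXu-\|Xu\|^2\le\|y\|^2/4$. Therefore

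$$\mu\operatorname{tr}A^{-1}\le\operatorname{tr}(XA^{-1}X^T)+\sum_j\tau_j^2\gamma_j=\operatorname{tr}(XA^{-1}X^T)+\sum_j\frac{\rho_j+s_j^2}{\gamma_j}\le n+\frac{\|y\|^2}4.$$

This proves (10). It also gives $\lambda_-\le\lambda_+$, because $\operatorname{tr}A^{-1}\ge n/\lambda_+$. Finally, $M\le\|X\|^2+\omega\sqrt{\lambda_+L}\le\lambda_+\sqrt L$ and $t_1\ge\lambda_-/L$. ∎

Consider the imaging model of Seeger (2010). Here $X$ is a partial Fourier transform, normalized so that $\|X\|\le1$. The matrix $B$ stacks an orthonormal wavelet transform, with weight $\tau_a$, and horizontal and vertical differences, with weight $\tau_r$. The grid Laplacian has norm at most 8, so $\omega\le\tau_a+4\sqrt2\tau_r$. Also $\mu\ge\tau_a^2$. Restoring the noise variance $\sigma^2$,

$$\kappa\le\frac{(1+\tau_a+4\sqrt2\,\tau_r)^2}{\tau_a^2}\Big(1+\frac{\|y\|^2}{4n\sigma^2}\Big).$$

That paper uses $\tau_a=0.08$, $\tau_r=0.16$ and $\sigma^2=10^{-3}$. For data with $\|y\|^2\le n$, this gives $\log\kappa<12$. The expected excess of $\phi$ per pixel is then at most $(36+6\log L)/L$, for every resolution and every sampling pattern.

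## 6. Discussion

The loss of convexity under PCA comes from the non-convex penalty $-\log|V^TV|$ on the covariance factor. A randomly tilted quadratic penalty has the same rank and keeps the problem convex. It tolerates truncated solvers and attains the best worst-case accuracy for its rank, up to a logarithm.

The results have limits. Theorem 2 and Corollary 1 control aggregate errors, and do not guarantee each marginal or design score. Corollary 1 concerns $A(\hat\gamma)^{-1}$, while $\Sigma$ serves only to fit $\hat\gamma$. The rank depends logarithmically on $\kappa$, but our bound on the number of iterations is linear in $\kappa$, and an update at rank $L$ can cost more than $L$ Lanczos steps. Theorem 3 does not cover methods that accumulate rank by averaging variances over iterations. We have not run experiments, and we do not know whether the logarithm in Theorem 2 can be removed.
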